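\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\seqbin}{\textsc{seq\_bin}}
\newcommand{\graphbin}{\textsc{graph\_bin}}
\newcommand{\CH}{\textsc{Change}}
\newcommand{\SM}{\textsc{Smooth}}
\newcommand{\LNV}{\textsc{Increasing\_Nvalue}}

\title{Counting-Continuity on Binary Constraint Networks:\\ Convexity, Real Roots and Generalized Arc-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constraints that equate a variable $N$ with an integer sum of unary and binary terms, over an arbitrary network of binary hard constraints. Such a constraint is \emph{block-continuous} if $N$ changes by at most one in every exchange of values that the hard constraints do not allow to be split. Without hard constraints, this is the counting-continuity of Petit, Beldiceanu and Lorca. We prove that block-continuity is equivalent to each of two global properties. First, for all subdomains and all costs on values, the optimal cost is convex in $N$. Second, for all non-negative weights on values, the polynomial that counts solutions according to $N$ has only real roots. This contains the real-rootedness of matching polynomials, of independence polynomials of claw-free graphs and of $\mathbf{s}$-Eulerian polynomials. When there is no hard constraint, we achieve generalized arc-consistency on counting-continuous instances in polynomial time on every graph, together with a bound on the total cost. Allowing changes of two, or ternary terms, makes the problem NP-hard. For block-continuous instances of \seqbin, the same filtering takes $O(nd^2\log(nW))$ time, for $n$ variables, domains of size at most $d$ and integer costs in $[0,W]$.
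\end{abstract}

\section{Introduction}

A counting constraint is easy to filter when its attainable counts are determined by a few optimal solutions. Petit, Beldiceanu and Lorca~\cite{PBL11} developed this idea for \seqbin, which counts along a sequence. In the revised edition of their paper, the correctness of the algorithm rests on a hypothesis called \emph{counting-continuity}: a change of one variable changes the count by at most one. They ask how far their class can be extended without losing efficiency or generalized arc-consistency (GAC).

Counting-continuity was introduced as a sufficient condition that repairs a proof. We show that it is the exact condition for much stronger properties, and that these do not depend on the variables forming a sequence. We consider the meta-constraint \graphbin, whose binary hard constraints and binary counted terms lie on an arbitrary graph. Hard constraints may force several variables to change together. We therefore ask that the count change by at most one when such a \emph{block} changes, and we call this \emph{block-continuity}.

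Our main result, Theorem~\ref{thm:main}, is that the following statements are equivalent for every instance of \graphbin.
\begin{itemize}
\item The instance is block-continuous.
\item For all subdomains and all costs on values, the minimum cost is a convex function of the count. In other words, Lagrangian relaxation of the count is exact.
\item For all non-negative weights on values, the weighted number of solutions is a unimodal function of the count.
\item For all such weights, the generating polynomial of these numbers has only real roots.
\end{itemize}
The real-rootedness theorems of Heilmann and Lieb~\cite{HL72}, of Chudnovsky and Seymour~\cite{CS07} and of Savage and Visontai~\cite{SV15} are special cases. The theorem extends to constraints of any arity when costs and weights are attached to tuples.

We derive two filtering algorithms, which handle the counting constraint jointly with a bound on the total cost. The first applies to counting-continuous instances without hard constraints, on \emph{any} graph, and runs in polynomial time (Theorem~\ref{thm:graph}). This class contains maximum matching, and it becomes NP-hard if the count may change by two or if its terms may be ternary. The second applies to block-continuous instances of \seqbin, monotonic or not. For integer costs in $[0,W]$ it takes $O(nd^2\log(nW))$ time, where dynamic programming over all counts takes $O(n^2d^2)$ (Theorem~\ref{thm:seq}).

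Section~\ref{sec:back} fixes the notation. Section~\ref{sec:def} defines \graphbin{} and block-continuity, with examples. Section~\ref{sec:cons} proves the characterization and Section~\ref{sec:algo} gives the algorithms. Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

Let $X=[x_0,\ldots,x_{n-1}]$ be variables with finite non-empty domains $D(x_i)$. The largest domain size is $d$ and the sum of the domain sizes is $\Sigma$. An \emph{instantiation} $I$ gives each $x_i$ a value $I_i\in D(x_i)$. A value is \emph{GAC} for a constraint if some instantiation satisfying the constraint uses it. To \emph{achieve GAC} is to remove all other values. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

A \emph{box} $E$ is a choice of non-empty subdomains $E(x_i)\subseteq D(x_i)$, and its \emph{size} is $\sum_i|E(x_i)|$. For $U\subseteq E(x_i)$, the box $E[i,U]$ is obtained by replacing $E(x_i)$ with $U$.

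A \emph{cost function} $u$ gives a real number $u_i(v)$ to each value $v$ of each $x_i$, and $u(I)=\sum_i u_i(I_i)$. A \emph{weight function} $w$ gives positive numbers $w_i(v)$, and $w(I)=\prod_i w_i(I_i)$. Zero weights are expressed by passing to a box.

A function $g:\mathbb{Z}\to\mathbb{R}\cup\{+\infty\}$ is \emph{convex} if the set where it is finite is an interval of integers and $2g(k)\le g(k-1)+g(k+1)$ for all $k$. A sequence is \emph{unimodal} if it is non-decreasing up to some index and non-increasing from there on.

\section{The {\sc graph\_bin} Meta-Constraint}\label{sec:def}

\begin{definition}
An instance of \graphbin$(N,X,c,B)$ is given by a variable $N$, the variables $X$, a binary constraint $B_{ij}$ on each pair $(x_i,x_j)$ with $i<j$, and integer tables $c_i$ and $c_{ij}$. An instantiation $I$ of $X$ is \emph{coherent} if it satisfies every $B_{ij}$. Its \emph{count} is
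\[
c(I)=\sum_i c_i(I_i)+\sum_{i<j}c_{ij}(I_i,I_j).
\]
The constraint holds if $I$ is coherent and $N=c(I)$.
\end{definition}

The $B_{ij}$ are the \emph{hard constraints}. Those not mentioned are \texttt{true}, and tables not mentioned are zero. We write $B_{ji}$ and $c_{ji}$ for the transposes. A box is \emph{coherent} if it contains a coherent instantiation. The constraint \seqbin$(N,X,C,B)$ of~\cite{PBL11} is the case $B_{i,i+1}=B$, $c_0\equiv 1$ and $c_{i,i+1}(a,b)=[\neg(a\,C\,b)]$.

For two instantiations $I$ and $J$, let $\Delta(I,J)=\{i: I_i\ne J_i\}$. \emph{Switching} a set $S\subseteq\Delta(I,J)$ yields the instantiation $I^S$, which agrees with $J$ on $S$ and with $I$ elsewhere.

\begin{definition}[block, move]
Let $I$ and $J$ be coherent. Two indices $i,j\in\Delta(I,J)$ are \emph{tied} if $(I_i,J_j)$ or $(J_i,I_j)$ violates $B_{ij}$. The \emph{blocks} of $(I,J)$ are the connected components of the graph of ties on $\Delta(I,J)$. The pair $(I,J)$ is a \emph{move} if it has exactly one block.
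\end{definition}

\begin{property}\label{prop:blocks}
If $S$ is a union of blocks of $(I,J)$, then $I^S$ is coherent. If $P$ is a block outside $S$, then $(I^S,I^{S\cup P})$ is a move.
\end{property}
\begin{proof}
A pair of values of $I^S$ that occurs in neither $I$ nor $J$ has the form $(J_i,I_j)$ with $i\in S$ and $j\in\Delta(I,J)\setminus S$. These indices are not tied, so $B_{ij}$ holds. The ties inside $P$ depend only on the values of $I$ and $J$ on $P$.
\end{proof}

\begin{definition}[block-continuous]
An instance is \emph{block-continuous} if $|c(I)-c(J)|\le 1$ for every move $(I,J)$.
\end{definition}

Without hard constraints, a move changes a single variable, so block-continuity is the counting-continuity of~\cite{PBL11}. Here are four examples.

\paragraph{Ascents.} Count the indices with $x_i<x_{i+1}$, along a sequence or around a cycle. For fixed neighbours $a$ and $b$, the sum $[a<v]+[v<b]$ can be $2$ only if $a<b$, and can be $0$ only if $a\ge b$. So the instance is counting-continuous. The same holds for $\le$, $>$ and $\ge$, as observed for \CH{} in~\cite{PBL11}.

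\paragraph{Mutual choices.} Each vertex of a graph chooses one of its neighbours, and we count the edges whose two ends choose each other. A change of one choice destroys at most one such edge and creates at most one. The largest count is the size of a maximum matching.

\paragraph{Independent sets.} Take a Boolean variable for each vertex of a graph, forbid two ones on an edge, and count the ones. The blocks are the components of the subgraph induced by the symmetric difference of two independent sets. In a claw-free graph they are paths and even cycles, so the instance is block-continuous. An induced claw gives a move that changes the count by $2$.

\paragraph{Descents without repetition.} The instance \seqbin$(N,X,<,\ne)$ is block-continuous, although $\ne$ is not monotonic. Let $(I,J)$ be a move. Its block is an interval $[a,b]$. For $j\in[a,b]$, let $t_j$ be the number of descents of $I_0\ldots I_j$, minus that of $J_0\ldots J_j$, plus $[I_j>J_j]$. A tie means $I_j=J_{j+1}$ or $J_j=I_{j+1}$. Since neighbouring values are distinct, both cases give $t_{j+1}=t_j$. Moreover $t_a\in\{0,1\}$ and $c(I)-c(J)-t_b\in\{-1,0\}$.

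\medskip
In general, \SM{} and \CH{} with $=$ or $\ne$ are not block-continuous. Neither is \LNV, that is \seqbin$(N,X,=,\le)$: the instantiations $(1,2,3)$ and $(4,4,4)$ form a move with counts $3$ and $1$.

\section{Consistency of {\sc graph\_bin}}\label{sec:cons}

We first describe how two coherent instantiations can be recombined. We then establish three properties of real-rooted polynomials, use them to count coherent instantiations, and deduce the necessary and sufficient condition.

\begin{notation}
Let $E$ be a coherent box, and let $I$ range over its coherent instantiations. The \emph{profile} of $E$ for a cost function $u$, and its \emph{counting polynomial} for a weight function $w$, are
\[
g_E(k)=\min\{u(I): c(I)=k\},\qquad Z_E(q)=\sum_I w(I)\,q^{c(I)} .
\]
The minimum of the empty set is $+\infty$. Polynomials may have negative exponents.
\end{notation}

\subsection{Exchanges between Two Instantiations}

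\begin{lemma}\label{lem:cluster}
Let $I$ and $J$ be coherent instantiations of a block-continuous instance. Then $\Delta(I,J)$ can be partitioned into \emph{clusters}, each of which is a union of blocks and has a \emph{jump} in $\{-1,0,1\}$, such that switching any set of clusters adds the sum of their jumps to $c(I)$.
\end{lemma}
\begin{proof}
For each block $p$, let $s_p=1$ if it is switched and $s_p=-1$ otherwise. Each term of the count depends on at most two blocks, so the count has the form
\[
h+\sum_p h_ps_p+\sum_{p<r}h_{pr}s_ps_r .
\]
The number $4h_{pr}$ is an alternating sum of four counts. Hence $|h_{pr}|\ge 1/4$ whenever $h_{pr}\neq0$. By Property~\ref{prop:blocks}, changing one $s_p$ is a move, whatever the other signs are. Therefore
\[
|h_p|+\sum_{r\ne p}|h_{pr}|\le 1/2 .
\]
Join $p$ and $r$ when $h_{pr}\ne0$, and take the connected components as clusters. Switching a cluster changes no non-zero term $h_{pr}s_ps_r$. It thus adds the integer $2\sum h_p$, summed over its blocks, whichever other clusters are switched. A cluster with $t$ blocks has at least $t-1$ edges. Summing the last inequality over its blocks gives $\sum|h_p|\le t/2-2(t-1)/4=1/2$.
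\end{proof}

The next lemma shows that costs on values can single out any move.

\begin{lemma}\label{lem:isolate}
Let $(I,J)$ be a move and let $E(x_i)=\{I_i,J_i\}$. There is a cost function $u$ with $u(I)=u(J)=0$ and $u(K)>0$ for every other coherent instantiation $K$ of $E$.
\end{lemma}
\begin{proof}
For $i\in\Delta(I,J)$, put $s_i=[K_i=J_i]$. Let $T$ be the set of ordered pairs $(i,j)$ of such indices for which $(J_i,I_j)$ violates $B_{ij}$. If $K$ is coherent, then $s_i\le s_j$ for all $(i,j)\in T$. The function $u(K)=\sum_{(i,j)\in T}(s_j-s_i)$ is a sum of unary costs. It is non-negative on coherent instantiations. Since the graph of ties is connected, it vanishes on them exactly when $s$ is constant.
\end{proof}

\subsection{Properties of Real-Rooted Polynomials}

Let $H$ be the set of non-zero complex numbers $q$ whose argument $\theta$ lies in $[0,\pi)$. In this section, $\theta$ always denotes the argument of $q$. A non-zero polynomial $P$ with non-negative coefficients is \emph{real-rooted} if all its roots are real, or equivalently if it has no zero in $H$. In that case $P(q)=\alpha q^m\prod_j(q+r_j)$ with $\alpha>0$ and all $r_j>0$, and we put
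\[
A[P](q)=m\theta+\sum_j\arg(q+r_j).
\]
This is the unique continuous argument of $P$ on $H$ that vanishes on the positive axis. It is a real number, and is not reduced modulo $2\pi$. Two real-rooted polynomials $P$ and $Q$ are \emph{close} if $|A[P]-A[Q]|\le\theta$ everywhere on $H$.

\begin{lemma}\label{lem:sum}
Let $P_1,\ldots,P_t$ be real-rooted and pairwise close. Then their sum $P$ is real-rooted, and $\min_a A[P_a]\le A[P]\le\max_a A[P_a]$ on $H$. If the $P_a$ are divided into groups, the sums of the groups are again pairwise close.
\end{lemma}
\begin{proof}
At each $q\in H$, the numbers $P_a(q)$ are non-zero and lie in the convex cone of directions between $\min_aA[P_a](q)$ and $\max_aA[P_a](q)$. The angle of this cone is at most $\theta<\pi$. So $P(q)$ is non-zero and has a unique argument between the two bounds. This argument is continuous in $q$ and vanishes on the positive axis, so it equals $A[P]$. Applying this to each group proves the last statement.
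\end{proof}

Since numbers of roots are integers, a much weaker estimate already implies closeness.

\begin{lemma}\label{lem:round}
If $P$ and $Q$ are real-rooted and $|A[P]-A[Q]|\le 2\pi-\theta$ on $H$, then $P$ and $Q$ are close.
\end{lemma}
\begin{proof}
For $t>0$, let $\nu_P(t)=m+|\{j:r_j<t\}|$. If $-t$ is not a root of $P$, then $A[P](q)$ tends to $\pi\nu_P(t)$ as $q$ tends to $-t$ within $H$. The hypothesis thus gives $|\nu_P(t)-\nu_Q(t)|\le1$ for all but finitely many $t$.

Fix $q\in H$ and put $\kappa(t)=-\frac{d}{dt}\arg(q+t)\ge0$. We have $\int_r^\infty\kappa=\arg(q+r)$ for $r\ge0$. Hence $A[P](q)=\int_0^\infty\nu_P\,\kappa$, and $|A[P](q)-A[Q](q)|\le\int_0^\infty\kappa=\theta$.
\end{proof}

The third lemma will account for the binary terms of the count.

\begin{lemma}\label{lem:tilt}
Let $G(\xi,q)=\xi^{-1}P_{-1}(q)+P_0(q)+\xi P_1(q)$, where the $P_a$ have non-negative coefficients. Suppose that, for every $\mu>0$, both $G(\mu,q)$ and $G(\mu q,q)$ are real-rooted polynomials in $q$. Then $G(1,q)$ and $G(q,q)$ are close.
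\end{lemma}
\begin{proof}
Let $a$ and $b$ be the smallest and largest indices of a non-zero $P_a$. The polynomial $P_a$ is the limit of $\mu^{-a}G(\mu,q)$ as $\mu\to0$, and $P_b$ is the limit of $\mu^{-b}G(\mu,q)$ as $\mu\to\infty$. By Hurwitz's theorem, neither vanishes in the open upper half-plane, and both are positive on the positive axis. So for $q\in H$,
\[
G(\xi,q)=P_b(q)\,\xi^a\prod_{j=1}^{b-a}(\xi+\zeta_j),
\]
where the $\zeta_j$ are non-zero and, as a multiset, depend continuously on $q$.

Let $S_q=\{\xi\neq0: 0\le\arg\xi\le\theta\}$. By hypothesis, no root $-\zeta_j$ lies on the two rays that bound $S_q$. For $\theta=0$, the set $S_q$ is a single ray and contains no root. As $\theta$ increases, a root could enter $S_q$ only through a bounding ray. Hence $G$ has no zero on $\{(\xi,q):q\in H,\ \xi\in S_q\}$.

This set is convex in logarithmic coordinates. So $G$ has a continuous argument on it that vanishes when $\xi$ and $q$ are positive. On $\xi=1$ and on $\xi=q$, this argument restricts to $A[G(1,q)]$ and $A[G(q,q)]$. It follows that
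\[
A[G(q,q)]-A[G(1,q)]=a\theta+\sum_{j=1}^{b-a}\varepsilon_j ,
\]
where $\varepsilon_j$ is the variation of the argument of $\xi+\zeta_j$ when $\xi$ goes from $1$ to $q$ within $S_q$.

Since $-\zeta_j\notin S_q$, the number $\zeta_j$ has an argument $\varphi$ in $(\theta-\pi,\pi)$. For $\xi\in S_q$ we then have $|\arg\xi-\varphi|<\pi$, so $\xi+\zeta_j$ has a continuous argument lying between $\arg\xi$ and $\varphi$. Therefore
\[
\theta-\pi\;\le\;\min(\theta,\varphi)-\max(0,\varphi)\;\le\;\varepsilon_j\;\le\;\max(\theta,\varphi)-\min(0,\varphi)\;\le\;\pi .
\]
The difference of the two arguments is thus at least $a\theta-(b-a)(\pi-\theta)$ and at most $b\theta+(b-a)(\pi-\theta)$. As $-1\le a\le b\le1$, its absolute value is at most $2\pi-\theta$. Lemma~\ref{lem:round} concludes.
\end{proof}

\subsection{Counting the Coherent Instantiations}

To compare two values of a variable, we restrict the other variables one at a time, always so as to widen the difference between the two arguments. When this process stops, the two boxes differ by a single block, and Lemma~\ref{lem:tilt} applies.

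\begin{proposition}\label{prop:real}
Consider a block-continuous instance. For every coherent box $E$ and every weight function:
\begin{enumerate}
\item[(i)] $Z_E$ is real-rooted;
\item[(ii)] for each $i$, the counting polynomials of the coherent boxes $E[i,\{v\}]$ are real-rooted and pairwise close.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the size of $E$, for all weight functions at once. If all subdomains are singletons, $Z_E$ is a monomial. Otherwise it is enough to prove (ii) for the variables with $|E(x_i)|\ge2$. Indeed, (i) then follows from Lemma~\ref{lem:sum}, and (ii) for the other variables follows from (i).

Fix such an $i$, two values $v\ne v'$ for which $E[i,\{v\}]$ and $E[i,\{v'\}]$ are coherent, and a point $q_0\in H$ of argument $\theta_0$. For a coherent box $F$ smaller than $E$, the polynomial $Z_F$ is real-rooted by induction, and we write $A_F=A[Z_F](q_0)$. By symmetry, it suffices to show
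\begin{equation}\label{eq:goal}
A_{E[i,\{v\}]}-A_{E[i,\{v'\}]}\le\theta_0 .
\end{equation}
The induction hypothesis and Lemma~\ref{lem:sum} give the following fact for every such $F$.
\begin{quote}
$(*)$ For any $j$ and any partition of $F(x_j)$, some part $U$ gives a coherent box with $A_{F[j,U]}\ge A_F$, and some part $U'$ gives a coherent box with $A_{F[j,U']}\le A_F$.
\end{quote}

\emph{Growing a block.} We maintain two coherent boxes $F$ and $F'$, both smaller than $E$, and a set $\Gamma$ of indices, such that:
\begin{itemize}
\item for $k\in\Gamma$, $F(x_k)=\{f_k\}$ and $F'(x_k)=\{f'_k\}$ with $f_k\ne f'_k$;
\item the ties between the values $(f_k)$ and $(f'_k)$ make $\Gamma$ connected;
\item for $j\notin\Gamma$, $F(x_j)=F'(x_j)$;
\item $A_F-A_{F'}$ is at least the left-hand side of~\eqref{eq:goal}.
\end{itemize}
Initially $F=E[i,\{v\}]$, $F'=E[i,\{v'\}]$ and $\Gamma=\{i\}$. For $j\notin\Gamma$, call a value $a\in F(x_j)$ \emph{neutral} if $(f_k,a)$ and $(f'_k,a)$ both satisfy $B_{kj}$ for all $k\in\Gamma$.

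Suppose that some $F(x_j)$ with $j\notin\Gamma$ contains a value that is not neutral. Partition it into the set $U$ of neutral values, if there are any, and singletons. By $(*)$, restrict $F$ to a part that does not decrease $A_F$, and $F'$ to a part that does not increase $A_{F'}$. If both parts are $U$, the invariants hold and the boxes have shrunk.

Otherwise one of the two parts is a non-neutral singleton $\{a\}$. Say it is the part chosen for $F$; the other case is symmetric. Applying $(*)$ once more if necessary, we reduce $F'(x_j)$ to a singleton $\{a'\}$ without increasing $A_{F'}$. Since $F$ is coherent, $a$ is compatible with every $f_k$. It is not neutral, so it is incompatible with some $f'_k$. Since $F'$ is coherent, $a'$ is compatible with this $f'_k$. Hence $a\ne a'$ and $j$ is tied to $k$. We add $j$ to $\Gamma$, and the invariants hold.

Each round shrinks the boxes or enlarges $\Gamma$. The process therefore stops, and at that point all values outside $\Gamma$ are neutral.

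\emph{Comparing the final boxes.} Let $y$ range over the assignments of the variables outside $\Gamma$, with values in $F$, that satisfy the hard constraints among these variables. By neutrality, the coherent instantiations of $F$ are exactly the extensions $I_y$ of these assignments by $(f_k)$. Those of $F'$ are exactly their extensions $I'_y$ by $(f'_k)$. Each pair $(I_y,I'_y)$ is a move, so
\[
\ell(y)=c(I_y)-c(I'_y)\in\{-1,0,1\}.
\]
The terms of the count that do not involve $\Gamma$ cancel in this difference. Each remaining term involves at most one variable outside $\Gamma$. Hence $\ell(y)$ is a constant plus a sum $\sum_{j\notin\Gamma}\ell_j(y_j)$ of unary functions. Define
\[
G(\xi,q)=\sum_y\Big(\prod_{j\notin\Gamma}w_j(y_j)\Big)\,\xi^{\ell(y)}\,q^{c(I'_y)} .
\]
For $\mu>0$, the polynomials $G(\mu,q)$ and $G(\mu q,q)$ are positive multiples of the counting polynomials of $F'$ and $F$ for the weights $w_j(a)\mu^{\ell_j(a)}$. By induction they are real-rooted. By Lemma~\ref{lem:tilt}, $Z_{F'}$ and $Z_F$ are close. In particular $A_F-A_{F'}\le\theta_0$, which proves~\eqref{eq:goal}.
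\end{proof}

\subsection{Necessary and Sufficient Condition}

\begin{theorem}\label{thm:main}
For every instance of \graphbin, the following are equivalent.
\begin{enumerate}
\item The instance is block-continuous.
\item For every coherent box $E$ and every cost function, $g_E$ is convex.
\item For every coherent box $E$ and every weight function, the coefficients of $Z_E$ form a unimodal sequence.
\item For every coherent box $E$ and every weight function, $Z_E$ is real-rooted.
\end{enumerate}
\end{theorem}
\begin{proof}
($1\Rightarrow4$) This is Proposition~\ref{prop:real}.

($4\Rightarrow3$) A product of factors $q+r_j$ with $r_j>0$ has positive coefficients, and they are log-concave by Newton's inequalities.

($1\Rightarrow2$) Let $I$ and $J$ attain $g_E(k)$ and $g_E(k')$, with $k'\ge k+2$. By Lemma~\ref{lem:cluster}, some cluster has jump $1$. Switching this cluster alone, and switching all the others, gives two coherent instantiations of $E$. Their counts are $k+1$ and $k'-1$, and their total cost is $u(I)+u(J)$. So $g_E(k+1)+g_E(k'-1)\le g_E(k)+g_E(k')$. This shows that $g_E$ is finite on an interval, and the case $k'=k+2$ gives convexity.

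($2\Rightarrow1$ and $3\Rightarrow1$) Suppose that a move $(I,J)$ has $c(J)\ge c(I)+2$, and take $E$ and $u$ from Lemma~\ref{lem:isolate}. Then $g_E$ is zero at $c(I)$ and $c(J)$ and positive between them, so it is not convex. Now take the weights $e^{-\beta u_i(v)}$ and let $\beta\to\infty$. The coefficients of $Z_E$ tend to $1$ at $c(I)$ and $c(J)$ and to $0$ between them, so they are not unimodal for large $\beta$.
\end{proof}

With zero costs, condition~2 says that the attainable counts form an interval, also after fixing any value. Minimum and maximum counts thus suffice for GAC on every block-continuous instance, with no monotonicity assumption. This consequence alone is weaker than block-continuity, as \LNV{} shows. Condition~4 has a probabilistic reading. Draw the variables independently, with arbitrary distributions, and condition on coherence. Then $N$ is distributed as a constant plus a sum of independent Bernoulli variables.

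The examples of Section~\ref{sec:def} give the following.

\begin{corollary}\label{cor:ex}
For arbitrary domains and weights, the counting polynomial is real-rooted, unless it is zero, in each of these cases: independent sets of a claw-free graph; ascents along a sequence or around a cycle; descents of a sequence whose neighbouring values are distinct.
\end{corollary}

The first case is the theorem of~\cite{CS07}, in the weighted form of~\cite{Eng07}. For line graphs it gives the real-rootedness of matching polynomials~\cite{HL72}. The second case, with $x_0=0$ and $D(x_i)=\{0,1/s_i,\ldots,(s_i-1)/s_i\}$, is the main theorem of~\cite{SV15}.

The characterization extends to any arity, provided costs and weights are attached to tuples.

\begin{corollary}\label{cor:nary}
Consider hard constraints and integer tables on scopes of arbitrary size that cover $X$. Let boxes, costs and weights refer to the allowed tuples of each scope. Then each of conditions 2--4 is equivalent to the following one: $|c(I)-c(J)|\le1$ for all coherent $I$ and $J$ such that $\Delta(I,J)$ is connected, two variables being adjacent when they share a scope.
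\end{corollary}
\begin{proof}
For each scope $S$, add a variable whose values are the allowed tuples of $S$, and require it to agree with each variable of $S$. The tables become unary. The new variable is tied to $x_i$ exactly when $i\in S\cap\Delta(I,J)$. So blocks correspond to the components of $\Delta(I,J)$, and Theorem~\ref{thm:main} applies. Restrictions, costs and weights on the original variables can be absorbed into the tuples.
\end{proof}

The proviso is needed. Count the ones among three Boolean variables that are not all equal to one. Every profile for costs on values is convex, but the counting polynomial $1+3q+3q^2$ has no real root.

\section{GAC Filtering Algorithms}\label{sec:algo}

We now filter the conjunction
\begin{equation}\label{eq:conj}
\textsc{graph\_bin}(N,X,c,B)\ \wedge\ u(X)\le M,
\end{equation}
where the costs $u_i(v)$ are integers in $[0,W]$ and $W\ge2$. Zero costs and $M=0$ give \graphbin{} itself. Let $g$ be the profile of the full domains, and $g_{i,v}$ the profile with $x_i$ fixed to $v$. A value $k$ of $N$ is GAC if and only if $g(k)\le M$. A value $v$ of $x_i$ is GAC if and only if $g_{i,v}(k)\le M$ for some $k\in D(N)$.

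A \emph{Lagrangian call} returns, for a given $\lambda$, a coherent instantiation that minimizes $u-\lambda c$.

\begin{lemma}\label{lem:lag}
On a block-continuous instance that has a coherent instantiation, $O(\log(nW))$ Lagrangian calls and one computation of clusters suffice for each of the following tasks.
\begin{enumerate}
\item Given $k$, either detect that $g(k)=+\infty$, or find a number $\lambda$ and a minimizer of $u-\lambda c$ whose count is $k$. This minimizer attains $g(k)$.
\item Compute the interval $\{k:g(k)\le M\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:main}, the slopes of $g$ form a non-decreasing sequence of integers in $[-nW,nW]$. So for $\lambda\in\mathbb{Z}+\frac12$, all minimizers have the same count $k(\lambda)$, which is non-decreasing in $\lambda$. The extreme counts are $k(\pm(nW+\frac12))$.

For $k$ between them, binary search finds an integer $\lambda$ with $k(\lambda-\frac12)\le k\le k(\lambda+\frac12)$. Between these two counts $g$ has slope $\lambda$. The two corresponding instantiations $I$ and $J$ therefore both minimize $u-\lambda c$. Switching a cluster of $(I,J)$ changes $u-\lambda c$ by a non-negative amount. These amounts add up to zero, so each is zero. It remains to switch $k-c(I)$ clusters of jump $1$.

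For the second task, $g(k(\lambda))$ is non-increasing for $\lambda<0$ and non-decreasing for $\lambda>0$. On each side, binary search finds the linear piece of $g$ that crosses $M$, if there is one, and interpolation gives the endpoint.
\end{proof}

\subsection{Arbitrary Graphs without Hard Constraints}

Counting-continuity severely limits how a variable can interact with the others, even if it has many neighbours. The possible interactions are described by the next lemma. The \emph{distance} between two words of the same length is the number of positions in which they differ.

\begin{lemma}\label{lem:words}
Let $\mathcal{S}$ be a set of words at pairwise distance at most $2$. Suppose that there are at least three positions and that no position carries the same letter in all words. After renaming the letters in each position, either $\mathcal{S}$ is a \emph{star}, meaning that each word has at most one non-zero letter, or $\mathcal{S}=\{000,011,101,110\}$.
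\end{lemma}
\begin{proof}
We have a star as soon as all words are within distance $1$ of some centre. This is the case if all distances are at most $1$. Otherwise we may assume that $000$ and $110$ belong to $\mathcal{S}$, where we omit trailing zeros after the third position.

A word with a non-zero letter beyond the second position is within distance $2$ of both. So it has exactly one such letter, and it begins with $01$ or $10$. Such a word exists, and by symmetry we may take it to be $011$.

Every word of $\mathcal{S}$ other than $101$ is then within distance $1$ of $010$. If it is zero beyond the second position, this follows from its distance to $011$. If not, either it begins with $01$ and the claim is clear, or it begins with $10$ and its distance to $011$ forces it to be $101$.

So $\mathcal{S}$ is a star if $101\notin\mathcal{S}$. If $101\in\mathcal{S}$, we also apply the argument with the first two positions exchanged. Every word other than $011$ and $101$ is within distance $1$ of both $010$ and $100$, and hence is $000$ or $110$.
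\end{proof}

\begin{theorem}\label{thm:graph}
For counting-continuous instances of \graphbin{} without hard constraints, on arbitrary graphs, GAC on~\eqref{eq:conj} can be achieved in polynomial time.
\end{theorem}
\begin{proof}
Fixing a value preserves counting-continuity, and there are at most $n+1$ attainable counts. By Lemma~\ref{lem:lag}, it is enough to perform a Lagrangian call in polynomial time. We do so in four phases, each of which allows an optimal instantiation to be recovered.

\emph{Phase 1: words.} Call $a,b\in D(x_i)$ \emph{$j$-equivalent} if $c_{ij}(a,\cdot)-c_{ij}(b,\cdot)$ is constant. The class of $a$ is its \emph{letter} at the \emph{port} $(i,j)$, and the list of these letters is its \emph{word}. Replacing values by representatives of their classes shows that $c_{ij}$ is a function of the two letters at $(i,j)$ and $(j,i)$, plus unary terms.

When $x_i$ changes from $b$ to $a$, the count changes by a constant plus $\sum_{j\neq i}\big(c_{ij}(a,x_j)-c_{ij}(b,x_j)\big)$. The $x_j$ vary independently, each non-constant term varies by at least $1$, and the total change stays in $[-1,1]$. So the words of $a$ and $b$ are at distance at most $2$.

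The Lagrangian call now has the following form. Each \emph{node} chooses a word, with a cost, from a set of words at pairwise distance at most $2$. The ports are paired by \emph{links}, and each link has a finite table of costs on the two letters at its ends. Among equal words of a node, we always keep only the cheapest.

\emph{Phase 2: elimination.} Apply the following rules as long as possible.
\begin{itemize}
\item If a link joins two ports of the same node, or if one of its ports always carries the same letter, then its cost depends on the word of a single node. Add it to the costs of these words, and delete the link and its ports.
\item If the first rule does not apply and a node has at most two ports, eliminate this node by minimizing over its words. The result is a constant, or a cost on one neighbouring port, or a new link between two neighbouring ports. In the second case, add the cost to the words of the neighbour and delete that port.
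\end{itemize}
Each step removes a link or a node, and increases neither the number of words of a node nor their distances. At the end, Lemma~\ref{lem:words} applies to every node. We call the nodes that are not stars \emph{parity nodes}.

\emph{Phase 3: bits.} The \emph{bit} of a port is $1$ if its letter is non-zero, and $0$ otherwise. In a star, a non-zero word is determined by its non-zero letter, so we can move its cost to the link at that port. On each link, we then minimize over the letters having given bits. Both bits occur at every port, so this gives a finite table on two bits. Up to a constant, we write it as
\[
\alpha b+\beta b'+\gamma(1-b)(1-b').
\]
A star now requires exactly one of its bits to be $1$. It also allows none to be $1$ if it contains the zero word, at the cost of that word.

\emph{Phase 4: matching.} We build a graph with costs on its edges, in which some vertices are declared \emph{optional}.
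\begin{itemize}
\item A star is one vertex, which is the \emph{terminal} of all its ports. If the star contains the zero word, attach an optional vertex to it by an edge having the cost of that word.
\item A parity node is a complete graph on three terminals $t_1,t_2,t_3$ and a vertex $o$. For $\{p,r,s\}=\{1,2,3\}$, the edge $t_po$ has the cost of the word whose only zero is at $p$. The edge $t_rt_s$ has the cost of $000$ minus that of $t_po$.
\item A link is a triangle on $y$, $y'$ and an optional vertex. The edge $yy'$ costs $\gamma$ and the other two edges cost $0$. The vertices $y$ and $y'$ are joined to the terminals of the two ports by \emph{port edges} of costs $\alpha$ and $\beta$.
\end{itemize}
Consider the matchings that cover all non-optional vertices, and set a bit to $1$ when its port edge is used. A star then admits exactly its allowed bits. A parity node admits exactly zero or two port edges, and each way of covering its remaining vertices has the cost of the corresponding word. A link admits all four pairs of bits, and it uses $yy'$ exactly when both are $0$.

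A cheapest such matching thus answers the Lagrangian call. It is found in polynomial time by Edmonds' weighted matching algorithm~\cite{Edm65}, after giving a large reward for each non-optional vertex covered.
\end{proof}

The hypothesis of Theorem~\ref{thm:graph} can be tested in $O(n^2d^3)$ time: for each $i$ and each $a,b\in D(x_i)$, maximize the change of count separately over each $x_j$. The following proposition shows that three natural relaxations of the hypothesis fail.

\begin{proposition}\label{prop:hard}
Deciding whether a solution exists is NP-hard in each of these cases:
\begin{enumerate}
\item no hard constraint, ternary terms, and changes of at most $1$ per variable;
\item no hard constraint, binary terms, and changes of at most $2$ per variable;
\item block-continuous instances of \graphbin{} with hard constraints.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an instance of three-dimensional matching~\cite{Karp72} on three sets of size $m$, in which every element belongs to some triple. Create a variable for each element, whose values are the triples containing it. For case~1, count the triples chosen by all three of their elements, and set $N=m$. For case~2, sum $[x_a=x_b=t]+[x_b=x_e=t]$ over the triples $t=(a,b,e)$, and set $N=2m$. In both cases the changes are bounded as stated, and the target is reached exactly when a perfect matching exists. For case~3, any binary constraint network with the zero count is block-continuous.
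\end{proof}

\subsection{Sequences}

For \seqbin, Lagrangian calls are shortest-path computations, whatever the constraint $B$ is. The difficulty is to filter all values without making separate calls for each. We assume that $D(N)\subseteq[1,n]$, that $B$ and $C$ can be tested in constant time, and that arithmetic on integers of $O(\log(nW))$ bits takes constant time.

On a sequence, the clusters built in Lemma~\ref{lem:cluster} are \emph{local}. They are intervals, and two indices $j,j+1\in\Delta(I,J)$ lie in the same cluster exactly when they are tied or
\[
c_{j,j+1}(I_j,I_{j+1})+c_{j,j+1}(J_j,J_{j+1})\ne c_{j,j+1}(I_j,J_{j+1})+c_{j,j+1}(J_j,I_{j+1}).
\]
In particular, the clusters can be computed in $O(n)$ time.

As in~\cite{PBL11}, let $\underline{p}(x_j,a)$ be the minimum count of a coherent prefix that ends with $x_j=a$. The \emph{excess} $e_j(I)$ is the count of the prefix $I_0\ldots I_j$ minus $\underline{p}(x_j,I_j)$.

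\begin{lemma}\label{lem:band}
Consider a block-continuous instance of \seqbin. Let $I$ minimize $u-\lambda c$, and let $k=c(I)$. If $g_{i,v}(k)$ is finite, it is attained by some $J$ such that $|e_j(J)-e_j(I)|\le2$ for all $j$.
\end{lemma}
\begin{proof}
Let $J$ attain $g_{i,v}(k)$. The jumps of the clusters of $(I,J)$ add up to zero. Keep the cluster that contains $i$, if there is one. If its jump is non-zero, keep also one cluster with the opposite jump. Each of the remaining clusters changes $u-\lambda c$ by a non-negative amount, and their jumps add up to zero. Resetting them to the values of $I$ thus preserves the count of $J$ and does not increase its cost. So we may assume that $(I,J)$ has at most two clusters.

Fix $j$. In $I$ and in $J$, replace the prefix up to $x_j$ by one of minimum count with the same last value. This gives coherent instantiations $\hat I$ and $\hat J$, with counts $k-e_j(I)$ and $k-e_j(J)$.

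Consider a cluster of $(\hat I,\hat J)$ that lies strictly before $j$, with jump $\delta$. Exchanging it between the two instantiations changes the counts of their prefixes by $\delta$ and $-\delta$. By minimality, $\delta=0$. The values from $x_j$ onwards are those of $I$ and $J$, so by locality there are at most two other clusters. Hence $|c(\hat I)-c(\hat J)|\le2$.
\end{proof}

\begin{theorem}\label{thm:seq}
For block-continuous instances of \seqbin$(N,X,C,B)$, GAC on~\eqref{eq:conj} can be achieved in $O(nd^2\log(nW))$ time. If $B$ is \texttt{true}, $C\in\{<,\le,>,\ge\}$ and the domains are sorted, the time is $O(\Sigma\log(nW))$.
\end{theorem}
\begin{proof}
The algorithm has four phases.
\begin{enumerate}
\item Compute all $\underline{p}(x_j,a)$, and fail if there is no coherent instantiation. Filter $N$ by Lemma~\ref{lem:lag}.
\item Find a cheapest coherent instantiation $I^*$, and let $k^*$ be its count. Let $\mathcal{K}$ consist of $D(N)\cap[k^*-1,k^*+1]$ and of the nearest value of $D(N)$ on each side of this interval, if there is one. Thus $|\mathcal{K}|\le5$.
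\item For each $k\in\mathcal{K}$, use Lemma~\ref{lem:lag} to find an instantiation $I$ of count $k$ that minimizes some $u-\lambda c$. Compute all $g_{i,v}(k)$ as explained below.
\item Remove $v$ from $D(x_i)$ if $g_{i,v}(k)>M$ for all $k\in\mathcal{K}$.
\end{enumerate}

We first show that $\mathcal{K}$ suffices. Let $J$ be a cheapest coherent instantiation with $J_i=v$. No cluster of $(I^*,J)$ decreases the cost of $I^*$. Switching only the cluster that contains $i$, if any, therefore gives another cheapest coherent instantiation with $x_i=v$. So $g_{i,v}$ has a minimizer in $[k^*-1,k^*+1]$. Since $g_{i,v}$ is convex, its minimum over $D(N)$ is attained in $\mathcal{K}$.

In Phase~3, build the layered graph whose states are the triples $(j,a,t)$, meaning that $x_j=a$ and that the prefix has count $t$. Keep only the states with $|t-\underline{p}(x_j,a)-e_j(I)|\le2$, and require $t=1$ in the first layer and $t=k$ in the last. There are at most five states per value. Every path through this graph is a coherent instantiation of count $k$. By Lemma~\ref{lem:band}, these paths include an optimal one for each $(i,v)$ with $g_{i,v}(k)$ finite. A forward and a backward shortest-path pass thus give all $g_{i,v}(k)$ in $O(nd^2)$ time. Each Lagrangian call also takes $O(nd^2)$ time, which proves the first bound.

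If $B$ is \texttt{true}, then $\underline{p}(x_j,\cdot)$ takes at most two values, and they are consecutive. We can then allow the same six prefix counts for all values of $x_j$. If moreover $C$ is a comparison, each step of each pass reduces to a constant number of prefix and suffix minima over sorted domains. These take $O(|D(x_j)|+|D(x_{j+1})|)$ time, which proves the second bound.
\end{proof}

\section{Related Work}\label{sec:rel}

The notions of \seqbin, coherence and counting-continuity, and the computation of extreme counts, come from~\cite{PBL11}. Katsirelos, Narodytska and Walsh~\cite{KNW12} describe the holes that appear in the attainable counts when counting-continuity fails. They achieve GAC in $O(nd^2)$ time when $B$ is monotone in their sense. Beldiceanu \emph{et al.}~\cite{BFPV14} achieve GAC for one-sided counting constraints defined by automata. These algorithms concern sequences and do not combine an exact count with a cost bound. Menana and Demassey~\cite{MD09} handle several costs on an automaton by Lagrangian relaxation, without guaranteeing GAC. Convexity combined with a search for the multiplier is a classical technique for paths with a prescribed number of links~\cite{AST94}, and Lemma~\ref{lem:lag} follows this pattern.

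Chudnovsky and Seymour~\cite{CS07} and Engstr\"om~\cite{Eng07} proved real-rootedness for claw-free graphs. Leake and Ryder~\cite{LR19} showed that real-rootedness for all weights characterizes these graphs. This is the equivalence of conditions 1 and 4 of Theorem~\ref{thm:main} for Boolean variables, constraints that forbid two ones, and the count $\sum_i x_i$. It is the closest earlier result known to us. Theorem~\ref{thm:main} allows arbitrary domains, arbitrary binary constraints and binary terms in the count. The results on ascents in~\cite{SV15}, and recent ones on words with distinct neighbours~\cite{Alex26}, rely on compatibility or interlacing for particular families of sequences. Proposition~\ref{prop:real} uses no ordering of the variables or of the values.

Several ingredients of the proof are borrowed. Lemma~\ref{lem:sum} and the root counts in Lemma~\ref{lem:round} restate, in terms of arguments, the theory of compatible polynomials of~\cite{CS07}. Induction on the angle between restricted partition functions is Barvinok's method~\cite{Bar16}. Growing a block is a deterministic analogue of disagreement percolation~\cite{BM94}. Components of the union of two independent sets are used to locate zeros in~\cite{Bencs18,JP25}, and Shao and Shi~\cite{SS26} derive zero-free regions from couplings. Lemma~\ref{lem:isolate} adapts Chv\'atal's description of adjacency in the stable set polytope~\cite{Chv75}.

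Two known tractable classes are special cases of Theorem~\ref{thm:graph}. The first is the class of Max-CSP instances that Cooper and \v{Z}ivn\'y~\cite{CZ12} solve by matching, in which each value has zero-cost pairs with at most one other variable. The second is the soft equality constraint in which each value occurs in at most two domains~\cite{HMOR11}. The gadgets of Phase~4 in its proof are of the kind used for general factors~\cite{Cor88}.

\section{Conclusion}\label{sec:concl}

For counting constraints on binary networks, one local condition is necessary and sufficient for convex cost profiles, for unimodal solution counts and for real-rooted counting polynomials, under all choices of subdomains, costs and weights. It yields GAC with a cost bound, in polynomial time on all graphs when there is no hard constraint, and in time near-linear in $n$ on sequences.

With hard constraints on arbitrary graphs, the problem is NP-hard, although maximum independent sets in claw-free graphs form a well-known tractable case. We leave open whether GAC is polynomial for all block-continuous instances in which each domain contains a value compatible with every other value.

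\end{document}
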